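\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\de}{\mathrm d}
\newcommand{\Var}{\operatorname{Var}}

\title{Power Law Fluctuations for Gaussian Directed Polymers\\ Throughout the Strong Disorder Phase in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the discrete time directed polymer in $\R^d$ with Gaussian steps, in a stationary Gaussian potential which is independent in time and has finite range in space. We show that whenever the quenched free energy is strictly below the annealed one, the log-partition function of length $n$ has standard deviation at least $n^{c_0/d}$ for all large $n$. This holds in every dimension $d\geq 1$ with an absolute constant $c_0>0$, so the model has no finite upper critical dimension. The order $1/d$ agrees with predictions for the KPZ growth exponent. In the same phase we show that the maximal displacement of the polymer is superdiffusive and obeys the KPZ scaling relation up to constant factors. At all other temperatures the variance is $O(\log n)$. The proof uses the transitive action of the group of path shifts, which makes the joint law of the path and the environment seen from it log-concave.
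\end{abstract}

\section{A Dichotomy for Free Energy Fluctuations}

The directed polymer on a tree has tight free energy fluctuations even in its frozen phase \cite{DS,Madaule}. It has long been debated whether polymers in $\R^d$ do the same once $d$ exceeds some \emph{upper critical dimension}. This paper shows that they do not, for a Gaussian model whose disorder has a large symmetry group.

We first define the model. Fix $d\ge1$ and $\beta>0$. Let $(V_t)_{t\in\Z}$ be i.i.d.\ centered, stationary, continuous Gaussian fields on $\R^d$ with $\E[V_t(0)^2]=1$ and $\E[V_t(0)V_t(x)]=0$ for $|x|\ge\varrho$, where $\varrho<\infty$. For integers $t<u$ and a path $\gamma:[t,u]\cap\frac12\Z\to\R^d$, set
\begin{align*}
H_{t,u}(\gamma)&=\beta\sum_{i=t+1}^u V_i(\gamma_{i-1/2})-\sum_{v\in[t,u)\cap\frac12\Z}\Big(|\gamma_{v+1/2}-\gamma_v|^2+\frac d2\log\pi\Big);\\
Z(t,x;u,y)&=\int_{\gamma_t=x,\ \gamma_u=y}e^{H_{t,u}(\gamma)}\,\de\gamma .
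\end{align*}
Thus the polymer is a Brownian motion which feels the potential at half-integer times, and $\log Z$ solves the KPZ equation with kick forcing (compare \cite{BL}). Let $Z_n=Z(0,0;n,0)$, let $Y$ be a sample from the corresponding Gibbs measure $\langle\cdot\rangle$, and define
\[
f=\lim_{n\to\infty}\frac{\E\log Z_n}{n},\qquad \sigma_n=\sqrt{\Var(\log Z_n)},\qquad W_n=\max_v|Y_v| .
\]
We always have $f\le\beta^2/2$, the annealed value. By \emph{strong disorder} we mean that $f<\beta^2/2$; this is also called very strong disorder. Below, $c_d,C_d>0$ depend only on $d$, while $c,C>0$ and the meaning of ``large $n$'' may also depend on $\beta$ and the law of $V$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that the following holds for the above model, for every $d\geq1$ and $\beta>0$.
\begin{enumerate}
\item[(a)] If $f=\beta^2/2$, then $\sigma_n^2=O(\log n)$.
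\item[(b)] If $f<\beta^2/2$, then for all large $n$ and all $N\ge n$,
\[
\sigma_n\ge n^{c_0/d},\qquad \frac{\sigma_N}{\sigma_n}\ge c_d\Big(\frac Nn\Big)^{c_0/d},\qquad 0\le nf-\E\log Z_n\le C_d\,\sigma_n .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:path}
Suppose $f<\beta^2/2$. Then for all large $n$ and all $\varepsilon>0$,
\[
c_d\,n\sigma_n\le\E\langle W_n^2\rangle\le C_d\,n\sigma_n,\qquad
\E\big\langle 1\{W_n\le\varepsilon\sqrt{n\sigma_n}\}\big\rangle\le C_d\,\varepsilon .
\]
In particular $W_n\ge n^{\frac12+\frac{c_0}{3d}}$ with probability tending to $1$.
\end{theorem}

Write $\sigma_n\approx n^\chi$ and $W_n\approx n^\xi$. Our results then say that $\chi\ge c_0/d$ and $\chi=2\xi-1$ in the entire strong disorder phase, without assuming that these exponents exist. We do not prove their existence or a matching upper bound on $\chi$, and our $c_0$ is very small.

The strong disorder phase is a half-line $\beta>\beta_c$ with $\beta_c<\infty$. Indeed Gaussian integration by parts shows that $\beta^2/2-f$ is non-decreasing in $\beta$. Moreover, splitting space into unit cubes gives $\E[Z_n^{1/\beta}]\le(C\beta^{d/2})^{n+1}$ for $\beta\geq 2$, with $C$ independent of $\beta$. Hence $f=O(\beta\log\beta)$.

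Our starting point is the setting of Sellke \cite{Sellke}, where a compact group acts transitively on the states and preserves the law of the disorder, so that the averaged Gibbs measure is uniform. Here the non-compact group of path shifts acts transitively and preserves the law of $V$. It changes the kinetic energy by an affine function of the path. Uniformity is lost, but log-concavity holds in its place (Lemma~\ref{lem:logconcave}).

We use this to compare two estimates for the centered free energy accumulated along the path. Suppose the fluctuations have roughly the same size $s$ over $m$ consecutive scales. Since there are only $e^{O(dm)}$ places for the path to go, the accumulated free energy oscillates by $O(dms)$. On the other hand, log-concavity lets us insert an upward step of height of order $ms$ at any time, at a cost $e^{-O(m)}$ in probability. A process with this property must oscillate by order $m^2s$. Hence $m=O(d)$, which is the claimed growth.

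\begin{remark}
In the physics literature, an upper critical dimension at most $4$ was predicted in \cite{LK,CM}. Exponents that are positive and of order $1/d$ were proposed in \cite{KK,CMP}; see \cite{LGO} for a recent discussion. We refer to \cite{Comets} for the mathematical theory, and to \cite{JL} for the equivalence of the two usual notions of strong disorder on the lattice. Rigorous lower bounds have mostly concerned $d=1$, as in \cite{Petermann,BC}, or long-range potentials, as in \cite{Lacoin}. The limit $d\to\infty$ is studied in \cite{BK}. For the zero temperature version of our model, \cite{DEHP} shows $1/2\le\xi\le3/4$ when $d\ge2$ and proves forms of the scaling relation; see also \cite{Chatterjee}. We know of no published power law lower bound on $\sigma_n$ for short-range disorder in $d\ge2$.
\end{remark}

\begin{remark}
Several ingredients have precedents. Log-concavity of Gaussian disorder given a Gibbs sample is combined with transitive symmetry in \cite{BM,BCHIM}, in work on non-convex spin glasses. The maximizer of Brownian motion minus a parabola was shown to be log-concave in \cite{BW}. Chen's convexity theorem \cite{Chen} is applied to polymers in \cite{KPZ2D}. Lemma~\ref{lem:soft} is in the spirit of Alexander's method \cite{Alexander}, and Section~\ref{sec:start} adapts Junk's count of rare favorable regions \cite{Junk}. Finally, the bound $m^2s$ above is an analog of the $\log^2 n$ lower bound for differentially private continual counting \cite{BDL,HL}, and tagging locations along a tree is also the approach of \cite{HL}. We prove the version we need directly.
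\end{remark}

\section{Consequences of Shift Symmetry}

\subsection{Fractional Moments}

Let $p_t$ be the heat kernel, so that $\E Z(t,x;u,y)=e^{\beta^2(u-t)/2}p_{u-t}(y-x)$. Translating each $V_i$ by its own deterministic vector preserves the law of the environment. Shifting paths by an affine function therefore shows that the law of $Z(t,x;u,y)/p_{u-t}(y-x)$ depends only on $u-t$. By Jensen's inequality, $\E\log(Z_n/p_n(0))$ is then superadditive, so $f$ exists. Set
\[
G(t,x;u,y)=\log Z(t,x;u,y)-(u-t)f,\qquad G_n=G(0,0;n,0),\qquad D_n=\max_{1\le t\le n}(-\E G_t),
\]
with $G_0=0$. The observations just made give
\begin{equation}\label{eq:shear}
G(t,x;u,y)\overset{d}{=}G_{u-t}-\frac{|y-x|^2}{2(u-t)},\qquad -\E G_n\ge\frac d2\log(2\pi n).
\end{equation}
The function $z\mapsto G(t,x;u,z)+|z|^2$ is convex, and the same holds for the starting point. So for $t<u<v$, the function $g(z)=G(t,x;u,z)+G(u,z;v,y)$ satisfies $\int e^g\ge(\pi/2)^{d/2}e^{g(z)}$ for every $z$. Hence
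\begin{equation}\label{eq:super}
G(t,x;v,y)\ge G(t,x;u,z)+G(u,z;v,y)\qquad\text{for all }x,y,z .
\end{equation}
By Fekete's lemma we may define, for $\lambda\ge0$,
\[
I(\lambda)=\lim_{n\to\infty}\frac1n\log\E e^{\lambda G_n}=\sup_n\frac1n\log\E e^{\lambda G_n}.
\]
The function $I$ is finite, convex and non-negative, and $I(1)=\beta^2/2-f$.

We regard each $V_i$ as a Gaussian element of the separable Banach space of continuous functions which are $o(|x|)$ at infinity. Each $G(t,x;u,y)$ is a convex function of the environment. The next result is stated in finite dimension in \cite{Chen}, and extends to our setting by conditioning on finitely many Gaussian coordinates.

\begin{proposition}[{\cite[Theorem 1]{Chen}}]\label{prop:chen}
Let $F$ be a convex function of a Gaussian vector with $\E e^{\lambda F}<\infty$ for all $\lambda>0$. Then $\Psi(\lambda)=\lambda^{-1}\log\E e^{\lambda F}$, with $\Psi(0)=\E F$, is convex.
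\end{proposition}

In particular $I(\lambda)/\lambda$ extends to a convex function on $[0,\infty)$ vanishing at $0$, so
\begin{equation}\label{eq:I2}
\lambda\mapsto I(\lambda)/\lambda^2\quad\text{is non-decreasing.}
\end{equation}
Since $\Psi'(0)=\Var(F)/2$, we also have for all $\lambda>0$
\begin{equation}\label{eq:varUB}
\frac\lambda2\,\sigma_n^2\le D_n+\frac{nI(\lambda)}\lambda .
\end{equation}

\begin{lemma}\label{lem:line}
Let $L$ be either $\max_yG(0,0;t,y)$ or $\max_xG(0,x;t,0)$. Then $\E e^{\lambda L}\le e^{tI(\lambda)}$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
The two cases are related by time reversal, so consider the first and call it $L_t$. By the convexity noted above, $e^{\lambda L_t}\le C(\lambda)\int e^{\lambda G(0,0;t,y)}\de y$. So \eqref{eq:shear} gives $\E e^{\lambda L_t}\le C'(\lambda)t^{d/2}e^{tI(\lambda)}$. Restarting from the maximizing endpoint and using \eqref{eq:super} shows $(\E e^{\lambda L_t})^j\le\E e^{\lambda L_{jt}}$. Now take $j\to\infty$.
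\end{proof}

\subsection{Soft Endpoints}

For integers $n,\ell\ge1$, define
\[
B_{n,\ell}=\max_{x,y}\Big\{G(0,x;n,y)-\frac{|x|^2+|y|^2}{2\ell}\Big\}.
\]
The point of the next lemma is that its entropy term depends only on the ratio of two scales.

\begin{lemma}\label{lem:soft}
Let $N=n+2\ell$. Then $\E B_{n,\ell}\le\E G_N+2D_\ell$, and for $\lambda>0$,
\begin{equation}\label{eq:softUB}
\log\E e^{\lambda B_{n,\ell}}\le\log\E e^{\lambda G_N}+2\lambda D_\ell .
\end{equation}
If $0<\lambda\le1$, then also
\begin{equation}\label{eq:softLB}
\log\E e^{\lambda B_{n,\ell}}\ge nI(\lambda)-\frac d2\log\frac{4N}\ell-\lambda D_\ell .
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:super} at a maximizing pair $(x,y)$, which depends only on $V_1,\dots,V_n$. By \eqref{eq:shear},
\[
\E\big[G(-\ell,0;n+\ell,0)\,\big|\,V_1,\dots,V_n\big]\ge B_{n,\ell}-2D_\ell .
\]
This and Jensen's inequality give the first two claims.

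For \eqref{eq:softLB}, let
\[
B^i(z,z')=\max_{x,y}\Big\{G((i-1)n,x;in,y)-\frac{|x-z|^2+|y-z'|^2}{2\ell}\Big\}.
\]
Shifting by the affine path from $((i-1)n-\ell,z)$ to $(in+\ell,z')$ shows that $B^i(z,z')\overset d=B_{n,\ell}-|z-z'|^2/2N$. Fix $j\ge2$ and let $X=(Y_n,\dots,Y_{(j-1)n})\in\R^{q}$ for the polymer of length $jn$, where $q=d(j-1)$. For $x,z\in\R^q$, with $x_0=x_j=z_0=z_j=0$, we have
\[
\sum_{i=1}^jG((i-1)n,x_{i-1};in,x_i)\le\sum_{i=1}^jB^i(z_{i-1},z_i)+\frac{|x-z|^2}{\ell}.
\]
Exponentiate, multiply by $e^{-2|x-z|^2/\ell}$ and integrate in $x$ to get
\[
e^{G_{jn}}\big\langle e^{-2|X-z|^2/\ell}\big\rangle\le(\pi\ell)^{q/2}\,e^{\sum_iB^i(z_{i-1},z_i)} .
\]
Raise this to the power $\lambda\le1$, use Jensen's inequality on the left, integrate in $z$ and take expectations. The result is
\[
\Big(\frac{\pi\ell}{2\lambda}\Big)^{q/2}\E e^{\lambda G_{jn}}\le(\pi\ell)^{\lambda q/2}\Big(\frac{2\pi N}{\lambda}\Big)^{q/2}\big(\E e^{\lambda B_{n,\ell}}\big)^j .
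\]
Let $j\to\infty$, and note that $\frac d2\log(\pi\ell)\le D_\ell$ by \eqref{eq:shear}.
\end{proof}

\begin{corollary}\label{cor:soft}
Let $0<\lambda\le1$. For $N\ge4$,
\begin{equation}\label{eq:momLB}
\E e^{\lambda G_N}\ge cN^{-d/2},\qquad \log\E e^{\lambda G_N}\ge\frac N2I(\lambda)-2d-3\lambda D_N .
\end{equation}
If $N\ge\ell\geq 1$ and $NI(\lambda)\le1$, then
\begin{equation}\label{eq:Drec}
D_N\le6D_\ell+\frac1\lambda\Big(1+2d\log\frac{4N}\ell\Big).
\end{equation}
\end{corollary}

\begin{proof}
For \eqref{eq:momLB}, combine \eqref{eq:softUB} and \eqref{eq:softLB} with $\ell=1$ and with $\ell=\lfloor N/4\rfloor$.

For \eqref{eq:Drec} we bound $-\E G_t$ for each $t\le N$. If $t\le2\ell$, it is at most $2D_\ell$ by \eqref{eq:super}. Otherwise apply Proposition~\ref{prop:chen} to $B=B_{t-2\ell,\ell}$, which gives
\[
\E B\ge2\Psi(\lambda/2)-\Psi(\lambda)\ge\Big(-\frac{2d}\lambda\log\frac{4N}\ell-2D_\ell\Big)-\Big(\frac1\lambda+2D_\ell\Big).
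\]
It remains to use $\E G_t\ge\E B-2D_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Here $I(1)=0$. Apply \eqref{eq:Drec} and \eqref{eq:varUB} with $\lambda=\ell=1$.
\end{proof}

\subsection{The Environment Seen from the Path}

Fix $n$ and $\theta\in[0,1]$. Let $\P_\theta$ be the law of $(V,Y)$ obtained by tilting the environment by $e^{\theta G_n}$ and then sampling $Y$ from the Gibbs measure. For integers $0\le t<n$, define
\[
\Phi_t=G(0,0;t,Y_t),\qquad \eta_t=G_n-\Phi_t-G(t,Y_t;n,0).
\]
Thus $\Phi_0=\eta_0=0$, and $\eta_t\ge0$ by \eqref{eq:super}. For $t>0$ we have $\eta_t=-\log q_t(Y_t)$, where $q_t$ is the density of $Y_t$ under the Gibbs measure.

\begin{lemma}\label{lem:tails}
For $\theta\in(0,1]$, distinct times $v,v'$, a unit vector $w$ and $z>0$,
\begin{equation}\label{eq:subG}
\P_\theta\big(w\cdot(Y_v-Y_{v'})\ge z\big)\le\exp\Big(-\frac{\theta z^2}{2|v-v'|}\Big).
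\end{equation}
If moreover $\theta\ge1/n$ and $n>2d$, then $\E_\theta e^{\eta_t/2}\le n^{2d}$.
\end{lemma}

\begin{proof}
Let $X=w\cdot(Y_v-Y_{v'})$, and let $\varsigma^2\le|v-v'|$ be its variance for the Brownian bridge. Completing the square and shifting the path shows that $Z_n\langle e^{aX}\rangle\overset d=Z_ne^{a^2\varsigma^2/2}$. Hence for $a>0$,
\[
\E\big[Z_n^\theta\langle1\{X\ge z\}\rangle\big]\le\E\big[\big(Z_n\langle e^{a(X-z)}\rangle\big)^\theta\big]=e^{\theta(a^2\varsigma^2/2-az)}\,\E Z_n^\theta .
\]
Optimizing in $a$ gives \eqref{eq:subG}.

If $\theta\ge1/n$, then taking $v'\in\{0,n\}$ shows that each coordinate of $Y_t$ exceeds $nz$ in absolute value with probability at most $2e^{-z^2}$. Hence $\E_\theta e^{\|Y_t\|_1/(dn)}\le6$. With $\bar q=\E_\theta q_t$, Jensen and Cauchy--Schwarz give
\[
\E_\theta e^{\eta_t/2}=\E_\theta\int q_t^{1/2}\le\int\bar q^{\,1/2}\le\Big(6\int e^{-\|y\|_1/(dn)}\de y\Big)^{1/2}=\sqrt6\,(2dn)^{d/2}\le n^{2d}.\qedhere
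\]
\end{proof}

We now pass to the coordinates $\omega=(U,Y)$, where $U_i(z)=V_i(Y_{i-1/2}+z)$ for $1\le i\le n$. This is a bijective change of variables, so all the quantities above are functions of $\omega$. Let $\nu$ be the product of the Gaussian law of $(V_1,\dots,V_n)$ and Lebesgue measure on paths with $Y_0=Y_n=0$.

The measure $\nu$ is log-concave \cite{Borell}, and so obeys the Pr\'ekopa--Leindler inequality. Namely, fix $\tau\in(0,1)$ and write $\omega^\tau=(1-\tau)\omega^0+\tau\omega^1$. If $g,g_0,g_1\ge0$ are Borel and $g(\omega^\tau)\ge g_0(\omega^0)^{1-\tau}g_1(\omega^1)^\tau$ for all $\omega^0,\omega^1$, then
\begin{equation}\label{eq:PL}
\int g\,\de\nu\ge\Big(\int g_0\,\de\nu\Big)^{1-\tau}\Big(\int g_1\,\de\nu\Big)^\tau .
\end{equation}
Given $\omega^0,\omega^1,\tau$ and a function $F$, we write $\delta F=F(\omega^\tau)-(1-\tau)F(\omega^0)-\tau F(\omega^1)$.

\begin{lemma}\label{lem:logconcave}
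Under $\P_\theta$, the variable $\omega$ has a positive log-concave density $\rho$ with respect to $\nu$. If $0<\theta\le1/2$ and $\delta\log\rho\le\Delta$, then
\[
\delta\Phi_t=\psi_t-\epsilon_t,\qquad 0\le t<n,
\]
where $\psi_t\in[0,\Delta/\theta]$ is non-decreasing in $t$, and $0\le\epsilon_t\le2\Delta+\eta_t(\omega^\tau)$.
\end{lemma}

\begin{proof}
Write $G(t,Y_t;u,Y_u)=h_{t,u}+\kappa_{t,u}$, where
\[
h_{t,u}=H_{t,u}(Y)-(u-t)f,\qquad \kappa_{t,u}=\log\int_{z_t=z_u=0}e^{H_{t,u}(Y+z)-H_{t,u}(Y)}\de z .
\]
Both vanish by convention when $t=u$. As a function of $\omega$, $h_{t,u}$ is a sum over time steps of concave terms. For each $z$, the difference $H_{t,u}(Y+z)-H_{t,u}(Y)$ is affine in $\omega$, so $\kappa_{t,u}$ is convex by H\"older's inequality.

For each fixed path, shifting the environment along it preserves the law of the environment. Therefore
\[
\rho\ \propto\ e^{h_{0,n}+(\theta-1)G_n}=e^{\theta h_{0,n}-(1-\theta)\kappa_{0,n}},
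\]
which is log-concave.

If $\delta\log\rho\le\Delta$, it follows that $0\le\delta h_{0,n}\le\Delta/\theta$ and $0\le-\delta\kappa_{0,n}\le2\Delta$. Take $\psi_t=\delta h_{0,t}$ and $\epsilon_t=-\delta\kappa_{0,t}\ge0$. Since $\kappa_{0,n}=\kappa_{0,t}+\kappa_{t,n}+\eta_t$ and $\eta_t\ge0$, we get
\[
\epsilon_t=-\delta\kappa_{0,n}+\delta\kappa_{t,n}+\delta\eta_t\le2\Delta+\eta_t(\omega^\tau).\qedhere
\]
\end{proof}

\section{The Fluctuation Scale Diverges}\label{sec:start}

From now on we assume strong disorder, that is $I(1)>0$. For $w>0$, let $G_n^w\le G_n$ be defined like $G_n$, but using only paths with $\max_v|\gamma_v|\le w$. Spatial translates of $G_n^w$ by points of $(2w+\varrho)\Z^d$ are independent.

\begin{proposition}\label{prop:start}
$I(\lambda)>0$ for every $\lambda>0$.
\end{proposition}

\begin{proof}
Suppose that $\lambda_c=\sup\{\lambda:I(\lambda)=0\}$ is positive. By continuity $I(\lambda_c)=0$, so $\lambda_c<1$ and $\E e^{\lambda_cG_N}\le1$ for all $N$. Fix $0<\lambda<\lambda_c<\lambda'$ with $\lambda/\lambda'\ge(d+1)/(d+2)$.

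There exist $h_0\ge1$ and $x_0>0$ with $\P(G_{h_0}>x_0)>e^{-\lambda'x_0}$, since otherwise $I$ would vanish on $(0,\lambda')$. By monotone convergence there is $w$ such that
\[
p_0:=\P(G_{h_0}^w>x_0)>e^{-\lambda'x_0}.
\]
Also $p_0<1$, because $\E G_{h_0}\le0$. For a large integer $i$, put
\[
h=ih_0,\qquad x=ix_0,\qquad p=p_0^i,\qquad n=\lfloor p^{-2/(d+2)}\rfloor .
\]
Then $h=O(\log n)$ and $e^{\lambda x}\ge p^{-\lambda/\lambda'}\ge n^{(d+1)/2}$.

Call a site $(t,z)\in h\Z\times(2w+\varrho)\Z^d$ \emph{open} if the $i$ translates of $G_{h_0}^w$ starting at $(t,z),(t+h_0,z),\dots,(t+h-h_0,z)$ all exceed $x_0$. Sites are open independently with probability $p$. At an open site, $G(t,z;t+h,z)\ge x$ by \eqref{eq:super}.

Let $J=d+1$ and $N=(2J+1)n$. For $1\le j\le J$, let $S_j$ be the set of sites with $[t,t+h]\subseteq[(2j-1)n,2jn]$ and $|z|\le\sqrt n$. Then $c/h\le p|S_j|\le C$, with constants independent of $i$. Let $\mathcal N$ be the number of sequences in $S_1\times\dots\times S_J$ all of whose sites are open. It is a product of $J$ independent binomial variables with bounded means, so each of its moments is bounded. By H\"older's inequality,
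\begin{equation}\label{eq:holder}
\E[\mathcal Ne^{\lambda G_N}]\le C .
\end{equation}

On the other hand, fix a sequence in $S_1\times\dots\times S_J$. Using \eqref{eq:super}, bound $G_N$ from below by routing the path through its sites. There are $J+1$ connecting pieces, each with duration in $[n,3n]$ and displacement at most $2\sqrt n$. They are independent of each other and of the event that the chosen sites are open. By \eqref{eq:shear} and \eqref{eq:momLB}, each has exponential moment at least $cn^{-d/2}$ at $\lambda$. Summing over sequences,
\[
\E[\mathcal Ne^{\lambda G_N}]\ge(c/h)^Je^{\lambda Jx}(cn^{-d/2})^{J+1}\ge c\,h^{-J}n^{1/2}.
\]
This contradicts \eqref{eq:holder} as $i\to\infty$.
\end{proof}

We define the \emph{fluctuation scale} $s_n$ by
\[
n\,I(1/s_n)=1 .
\]
By Proposition~\ref{prop:start} and \eqref{eq:I2}, $s_n$ is well defined and increases to $\infty$, and
\begin{equation}\label{eq:sqrt}
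s_N\le\sqrt{N/n}\;s_n\qquad\text{for }N\ge n .
\end{equation}

\section{Power Law Growth of the Fluctuation Scale}

\subsection{Locating a Step on a Tree}

Fix the constant $b=10^{16}$. Let $m\ge1$ and $R=b^m$. The $b$-adic subintervals of $\{0,\dots,R-1\}$ form a tree of depth $m$. Given $\phi:\{0,\dots,R-1\}\to\R$, the \emph{value} of a node is the average of $\phi$ over it. The \emph{spread} of an internal node is the largest difference between the values of two of its children.

Fix $k>0$. We make the following definitions.
\begin{itemize}
\item An internal node is \emph{quiet} if its spread is at most $k/8$.
\item A non-root node is \emph{tagged} if its parent has spread at most $10^3k$, and each sibling to its right has value at least $k/2$ more than each sibling to its left.
\item $Q(\phi)$ is the set of leaves for which at least $3m/4$ of the $m$ strict ancestors are quiet.
\item $T(\phi)$ is the set of leaves for which at least $3m/4$ of the $m$ non-root nodes on the path from the root are tagged.
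\end{itemize}

\begin{lemma}\label{lem:tree}
Every $\phi$ satisfies $|T(\phi)|\le R^{1/2}$. If $\max|\phi|\le km/(128b)$, then $|Q(\phi)|\ge R^{3/4}/2$.
\end{lemma}

\begin{proof}
List the tagged children of a node from left to right. Each has value at least $k/2$ more than the one two places earlier, because the one between them is tagged. So there are at most $4002$ of them. Summing over the set of levels at which the path is tagged gives
\[
|T(\phi)|\le2^m\,4002^m\,b^{m/4}\le b^{m/2}.
\]

For the second claim, descend randomly from the root. At a quiet node choose a uniform child, and at any other node choose a child of largest value. A step of the first kind preserves the expected value, while a step of the second kind increases the value by at least $k/(8b)$. The expected number of steps of the second kind is therefore at most $16b\max|\phi|/k\le m/8$. So the descent ends in $Q(\phi)$ with probability at least $1/2$. Each leaf of $Q(\phi)$ is reached with probability at most $b^{-3m/4}$.
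\end{proof}

\subsection{The Main Estimate}

\begin{proposition}\label{prop:key}
There is an absolute integer $C_1\ge4$ with the following property. Let $n_0\ge1$ and $m\ge C_1d$ be integers, and put $R=b^m$, $r=\log R$, $n=R^2n_0$ and $s=s_{n_0}$. Suppose that
\begin{equation}\label{eq:hyp}
s\le n_0,\qquad D_{n_0}\le20\,drs,\qquad rs\ge C_1d\log n .
\end{equation}
Then $s_n\ge12s$.
\end{proposition}

\begin{proof}
Throughout we take $C_1$ sufficiently large. Note that $s\ge2C_1d$ by \eqref{eq:hyp}, and that $R=e^r$ exceeds any fixed multiple of $dr$. Applying \eqref{eq:Drec} with $\lambda=1/s_n$ gives
\begin{equation}\label{eq:Dstep}
D_n\le6D_{n_0}+5\,drs_n .
\end{equation}
Suppose for contradiction that $s_n<12s$. Then $D_n\le180\,drs$. Set
\[
\theta=\frac1{24s},\qquad\ell=Rn_0,\qquad k=\frac{rs}{40},
\]
so that $nI(2\theta)\le1$ and $\theta\geq 1/n$. We consider the polymer of length $n=R\ell$ under $\P_\theta$, and apply Lemma~\ref{lem:tree} to $\phi_i=\Phi_{i\ell}$, $0\le i<R$.

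\medskip\noindent\emph{Step 1: the oscillation of $\phi$.}
Let $L_i=\max_yG(0,0;i\ell,y)$, with $L_0=0$, and let $L_i'=\max_yG(i\ell,y;n,0)$. Put $L^*=\max_{i<R}\max(L_i,L'_i)$ and $\eta^*=\max_{i<R}\eta_{i\ell}$. Then
\begin{equation}\label{eq:sandwich}
G_n-L_i'-\eta^*\le\phi_i\le L_i .
\end{equation}
By Jensen's inequality, $\E e^{\theta G_n}\ge e^{-\theta D_n}$. By Lemma~\ref{lem:line}, the exponential moments of $G_n$, $L_i$ and $L_i'$ at $2\theta$ are at most $e$. Cauchy--Schwarz then gives $\E_\theta e^{\theta L_i}\le e^{1+\theta D_n}$, and likewise for $L'_i$. Also $\E_\theta e^{-\theta G_n}\le e^{\theta D_n}$. Using Lemma~\ref{lem:tails} for $\eta^*$, we obtain for $u>0$
\begin{equation}\label{eq:three}
\P_\theta(L^*\ge u)\le e^{10dr-\theta u},\qquad \P_\theta(G_n\le-u)\le e^{10dr-\theta u},\qquad \P_\theta(\eta^*\ge u)\le n^{3d}e^{-u/2}.
\end{equation}
Taking $u=288\,drs$ shows that $\max|\phi|\le10^3drs$ with $\P_\theta$-probability at least $1/2$. Since $m\ge C_1d$, this bound is at most $km/(128b)$. Define the events $\mathcal Q_j=\{j\in Q(\phi)\}$ and $\mathcal T_j=\{j\in T(\phi)\}$. Lemma~\ref{lem:tree} gives
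\begin{equation}\label{eq:counts}
\sum_{j<R}\P_\theta(\mathcal Q_j)\ge\frac{R^{3/4}}4,\qquad\sum_{j<R}\P_\theta(\mathcal T_j)\le R^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: planting a large step.}
Since $\ell I(1/s)=R$, \eqref{eq:momLB} gives $\log\E e^{G_\ell/s}\ge R/2-2d-540\,dr\ge R/4$. Hence there is $x\ge Rs/20$ such that
\[
\P(G_\ell\ge2x)\ge e^{-4x/s}.
\]
Indeed, otherwise integrating the tail would give $\E e^{G_\ell/s}\le e^{R/10}+1$.

Fix $0\le j<R$ and consider the three independent events
\begin{gather*}
\Big\{G(0,0;j\ell,0)\ge-\frac x4,\ \ \max_{i\le j}L_i\le\frac x4\Big\},\qquad
\big\{G(j\ell,0;(j+1)\ell,0)\ge2x\big\},\\
\Big\{G((j+1)\ell,0;n,0)\ge-\frac x4,\ \ \max_{i>j}L'_i\le\frac x4\Big\}.
\end{gather*}
For $t\le n$ we have $\E(G_t)_-\le D_n+\E(G_t)_+\le D_n+33s$. By Lemma~\ref{lem:line}, $\P(L_i>x/4)\le e^{1-\theta x/2}$, and likewise for $L_i'$. So the first and third events each have $\P$-probability at least $1/2$.

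On the intersection of all three, $G_n\ge3x/2>0$ by \eqref{eq:super}. Since $\E e^{\theta G_n}\le e$, this intersection has $\P_\theta$-probability at least $e^{-4x/s}/(4e)$. Let $\mathcal S_j$ be the part of it on which also $L^*\le120x$ and $\eta^*\le x/4$. By \eqref{eq:three}, we have removed probability at most
\[
e^{10dr-5x/s}+n^{3d}e^{-x/8}\le\frac{e^{-4x/s}}{8e}.
\]
Here we used that $x/s\ge R/20$, that $x\ge rs\ge C_1d\log n$, and that $s\geq 2C_1$. Therefore
\begin{equation}\label{eq:plant}
\P_\theta(\mathcal S_j)\ge e^{-5x/s}.
\end{equation}
By \eqref{eq:sandwich}, on $\mathcal S_j$ we have
\begin{equation}\label{eq:shape}
\phi_i\le x/4\ \text{ for }i\le j,\qquad\phi_i\ge x\ \text{ for }i>j,\qquad\max|\phi|\le120x .
\end{equation}

\medskip\noindent\emph{Step 3: interpolation.}
Let $\tau=k/x\in(0,1)$ and $\mathcal E=\{\eta^*>k/20\}$. By \eqref{eq:three} and \eqref{eq:hyp}, $\P_\theta(\mathcal E)\le R^{-1/2}$. We claim that
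\begin{equation}\label{eq:claim}
\omega^0\in\mathcal Q_j,\quad\omega^1\in\mathcal S_j,\quad\delta\log\rho\le r/2\qquad\Longrightarrow\qquad\omega^\tau\in\mathcal T_j\cup\mathcal E .
\end{equation}
To see this, suppose $\omega^\tau\notin\mathcal E$. Lemma~\ref{lem:logconcave} gives
\[
\phi(\omega^\tau)=(1-\tau)\phi(\omega^0)+\tau\phi(\omega^1)+\psi-\epsilon,
\]
where $\psi$ is non-decreasing with values in $[0,480k]$, and $0\le\epsilon\le r+k/20\le k/10$.

Take any strict ancestor of $j$ which is quiet for $\phi(\omega^0)$. By \eqref{eq:shape}, its spread for $\phi(\omega^\tau)$ is at most
\[
k/8+240k+480k+k/10\le10^3k .
\]
Now consider its child containing $j$. For $\phi(\omega^\tau)$, each sibling to the right of this child exceeds each sibling to the left by at least
\[
-k/8+3k/4+0-k/10\ge k/2 .
\]
So this child is tagged for $\phi(\omega^\tau)$. There are at least $3m/4$ such ancestors, which proves \eqref{eq:claim}.

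We now apply \eqref{eq:PL} with
\[
g_0=\rho1_{\mathcal Q_j},\qquad g_1=\rho1_{\mathcal S_j},\qquad g=\rho\,\big(1_{\mathcal T_j\cup\mathcal E}+R^{-1/2}\big).
\]
Its hypothesis holds for pairs with $0\le\delta\log\rho\le r/2$ by \eqref{eq:claim}. It holds for all other pairs because of the term $R^{-1/2}=e^{-r/2}$. By \eqref{eq:plant},
\[
\P_\theta(\mathcal T_j)+2R^{-1/2}\ge\P_\theta(\mathcal Q_j)^{1-\tau}\,\P_\theta(\mathcal S_j)^\tau\ge\P_\theta(\mathcal Q_j)\,e^{-5k/s}=R^{-1/8}\,\P_\theta(\mathcal Q_j).
\]
Summing over $j$ and using \eqref{eq:counts} gives $3R^{1/2}\ge R^{5/8}/4$, which is false.
\end{proof}

\subsection{Iteration}

\begin{corollary}\label{cor:growth}
Let $\chi_0=\log12/(2C_1d\log b)$. For all large $n$ and all $N\ge n$,
\[
s_N\ge\frac1{144}\Big(\frac Nn\Big)^{\chi_0}s_n,\qquad D_n\le C_d\,s_n .
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:start} and \eqref{eq:sqrt}, we can choose $n_0$ with $3C_1d\le s_{n_0}\le n_0$. Then \eqref{eq:hyp} holds for all sufficiently large $m$.

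We claim that if $(n_0,m)$ satisfies the hypotheses of Proposition~\ref{prop:key}, then so does $(n,m')$, where $n=R^2n_0$ and $m'=\max(m-1,C_1d)$. Let $r'=m'\log b$, so that $3r/4\le r'\le r$. We have $s_n\le n$ by \eqref{eq:sqrt}. Since $s_n\ge12s$, \eqref{eq:Dstep} gives
\[
D_n\le15\,drs_n\le20\,dr's_n .
\]
Finally $r's_n\ge9rs\ge9C_1d\log n\ge C_1d\log(e^{2r'}n)$. This proves the claim.

After finitely many steps we reach $m=C_1d$, which then stays fixed. From there on we obtain a geometric sequence $(n_j)$ with ratio $b^{2C_1d}$, along which $s_{n_{j+1}}\ge12s_{n_j}$ and $D_{n_j}\le C_ds_{n_j}$. The corollary follows from the monotonicity of $s_n$ and $D_n$ together with \eqref{eq:sqrt}.
\end{proof}

\section{Application to Energy and Path Fluctuations}

It remains to show that $s_n$ governs typical behavior.

\begin{lemma}\label{lem:PZ}
For each $M>0$ there is $p=p(d,M)>0$ such that $\P(G_n\ge Ms_n)\ge p$ for all large $n$.
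\end{lemma}

\begin{proof}
Let $K\ge\max(8M,3)$ be a constant and $\lambda=K/s_n$, which is at most $1$ for large $n$. By \eqref{eq:I2}, $nI(\lambda)\ge K^2$. By \eqref{eq:momLB} and Corollary~\ref{cor:growth},
\[
\log\E e^{\lambda G_n}\ge K^2/2-2d-3KC_d\ge K^2/4,
\]
provided $K$ is large in terms of $d$.

Corollary~\ref{cor:growth} also provides $A=A(d,K)$ such that $s_{\lceil n/A\rceil}\le s_n/(2K)$ for large $n$. Hence $nI(2\lambda)\le A$, and so $\E e^{2\lambda G_n}\le e^A$. By the Paley--Zygmund inequality, $e^{\lambda G_n}\ge e^{K^2/4}/2$ with probability at least $e^{-A}/4$. On this event $G_n\ge Ks_n/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $\E G_n\le0$, Lemma~\ref{lem:PZ} gives $\sigma_n\ge c_ds_n$. Conversely, \eqref{eq:varUB} with $\lambda=1/s_n$ gives $\sigma_n^2\le2s_n(D_n+s_n)\le C_ds_n^2$. All three claims now follow from Corollary~\ref{cor:growth}, with $c_0=d\chi_0/2$.
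\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
As just shown, we may replace $\sigma_n$ by $s_n$.

For the upper bound let $\theta=1/s_n$. Dyadic chaining applied to the sub-Gaussian increments \eqref{eq:subG} gives $\E_\theta\exp(c_d\theta W_n^2/n)\le2$. The relative entropy of $\P_0$ with respect to $\P_\theta$ equals
\[
\log\E e^{\theta G_n}-\theta\,\E G_n\le1+D_n/s_n\le C_d .
\]
The entropy inequality then yields $\E\langle W_n^2\rangle\le C_d\,ns_n$.

For the lower bound, \eqref{eq:softUB} with $\lambda=1/s_{3n}$ shows that $\P(B_{n,n}\ge2D_n+2s_{3n})\le1/e$. So there is $M=M(d)$ with
\begin{equation}\label{eq:Btail}
\P\big(B_{n,n}\ge(M-1)s_n\big)\le1/e .
\end{equation}
Let $p=p(d,M)$ be as in Lemma~\ref{lem:PZ}, and suppose $w>0$ satisfies $\E\langle1\{W_n>w\}\rangle\le p/4$. By Markov's inequality, $G_n^w\ge G_n-1$ with probability at least $1-p/2$. Hence $\P(G_n^w\ge Ms_n-1)\ge p/2$.

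Consider $J=\lceil2/p\rceil$ independent translates of $G_n^w$, centered at points of norm at most $J(2w+\varrho)$. With probability at least $1-1/e$, one of them is at least $Ms_n-1$, and then
\[
B_{n,n}\ge Ms_n-1-\frac{J^2(2w+\varrho)^2}n .
\]
Comparing with \eqref{eq:Btail} gives $J^2(2w+\varrho)^2\ge n(s_n-1)$. Thus $w\ge c_d\sqrt{ns_n}$ for large $n$. It follows that $\E\langle W_n\rangle\ge c_d\sqrt{ns_n}$, which implies the lower bound on $\E\langle W_n^2\rangle$.

Finally, the law of $Y$ under $\P_0$ is log-concave, as a marginal of the law in Lemma~\ref{lem:logconcave}. Lata\l a's inequality \cite{Latala} states that $\P(\|X\|\le\varepsilon\E\|X\|)\le C\varepsilon$ for every log-concave vector $X$ and every norm, with an absolute constant $C$. Applying it to the norm $W_n$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Alexander} K.~S. Alexander. Approximation of subadditive functions and convergence rates in limiting-shape results. \emph{Ann. Probab.} 25, 1997.
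\bibitem{BDL} K.~Bairaktari, M.~E. Dahl and K.~G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
\bibitem{BL} Y.~Bakhtin and L.~Li. Thermodynamic limit for directed polymers and stationary solutions of the Burgers equation. \emph{Comm. Pure Appl. Math.} 72, 2019.
\bibitem{BW} F.~Balabdaoui and J.~A. Wellner. Chernoff's density is log-concave. \emph{Bernoulli} 20, 2014.
\bibitem{BC} E.~Bates and S.~Chatterjee. Fluctuation lower bounds in planar random growth models. arXiv:1810.03656.
\bibitem{BK} G.~Ben Arous and P.~Kivimae. Wandering exponents and the free energy of the high-dimensional elastic polymer. arXiv:2605.05631.
\bibitem{KPZ2D} Q.~Berger, F.~Caravenna, J.~Clark, A.~Dunlap, Y.~Gu, Z.~Liu, S.~Nakajima, R.~Sun, L.-C. Tsai, Z.~Xie and N.~Zygouras. The critical 2D KPZ process. arXiv:2610.31614.
\bibitem{Borell} C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.
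\bibitem{BCHIM} J.~Boursier, H.-B. Chen, F.-H. Ho, V.~Issa and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744.
\bibitem{BM} J.~Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350.
\bibitem{CMP} C.~Castellano, M.~Marsili and L.~Pietronero. Nonperturbative renormalization of the Kardar--Parisi--Zhang growth dynamics. \emph{Phys. Rev. Lett.} 80, 1998.
\bibitem{Chatterjee} S.~Chatterjee. The universal relation between scaling exponents in first-passage percolation. \emph{Ann. of Math.} 177, 2013.
\bibitem{Chen} W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
\bibitem{CM} F.~Colaiori and M.~A. Moore. Upper critical dimension, dynamic exponent, and scaling functions in the mode-coupling theory for the Kardar--Parisi--Zhang equation. \emph{Phys. Rev. Lett.} 86, 2001.
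\bibitem{Comets} F.~Comets. \emph{Directed Polymers in Random Environments}. Springer, 2017.
\bibitem{DEHP} B.~Dembin, D.~Elboim, D.~Hadas and R.~Peled. Minimal surfaces in random environment. arXiv:2401.06768.
\bibitem{DS} B.~Derrida and H.~Spohn. Polymers on disordered trees, spin glasses, and traveling waves. \emph{J. Stat. Phys.} 51, 1988.
\bibitem{HL} C.~Harrison and E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
\bibitem{Junk} S.~Junk. Fluctuations of partition functions of directed polymers in weak disorder beyond the $L^2$-phase. arXiv:2202.02907.
\bibitem{JL} S.~Junk and H.~Lacoin. Strong disorder and very strong disorder are equivalent for directed polymers. arXiv:2402.02562.
\bibitem{KK} J.~M. Kim and J.~M. Kosterlitz. Growth in a restricted solid-on-solid model. \emph{Phys. Rev. Lett.} 62, 1989.
\bibitem{Lacoin} H.~Lacoin. Influence of spatial correlation for directed polymers. \emph{Ann. Probab.} 39, 2011.
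\bibitem{LGO} L.~C. Lapas, M.~S. Gomes-Filho and F.~A. Oliveira. Chasing the KPZ exponents. arXiv:2611.26166.
\bibitem{LK} M.~L\"assig and H.~Kinzelbach. Upper critical dimension of the Kardar--Parisi--Zhang equation. \emph{Phys. Rev. Lett.} 78, 1997.
\bibitem{Latala} R.~Lata\l a. On the equivalence between geometric and arithmetic means for log-concave measures. In \emph{Convex Geometric Analysis}, MSRI Publ. 34, 1999.
\bibitem{Madaule} T.~Madaule. Convergence in law for the branching random walk seen from its tip. \emph{J. Theoret. Probab.} 30, 2017.
\bibitem{Petermann} M.~Petermann. \emph{Superdiffusivity of Directed Polymers in Random Environment}. PhD thesis, Universit\"at Z\"urich, 2000.
\bibitem{Sellke} M.~Sellke. Free energy subadditivity for symmetric random Hamiltonians. \emph{J. Math. Phys.} 64, 2023.
\end{thebibliography}

\end{document}
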